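# Local and global solutions of Mayer formulations for optimal control problems with maximum cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molina, Rapaport and Ramírez proposed to minimize the peak of an output by solving Mayer problems with an additional state. We study the local solutions of such formulations. Consider any formulation without constraint and with locally Lipschitz data, whose finitely many additional states are driven by time, the output and its derivative, with linear growth in this derivative. Over convex problems whose outputs start from $0$ and stay in $[0,1]$, with no common bound on their speed, we show that the worst optimality gaps of its local and of its global solutions add up to at least $1$. This inequality is sharp, and it fails for every superlinear growth. We also give a scalar linear problem with a budget constraint on which one non-optimal trajectory is a strict local solution of the approximation scheme of these authors, for all values of its parameter.

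**Keywords.** Optimal control, maximum cost, Mayer problem, local minimizer, lower bound.

## 1 Introduction

We are interested in making the peak of a scalar output as low as possible:
$$
\mathcal P:\quad \inf_{u(\cdot)}\ \max_{t\in[0,T]}y(t),\qquad \dot x=f(x,y,u),\quad \dot y=g(x,y,u).
$$
Necessary conditions and the Bellman equation for this problem go back to [1, 2]. To make it accessible to standard software, Molina, Rapaport and Ramírez [8] add a state $z$ with $z(0)=y(0)$ and a control $v\in[0,1]$, and minimize $z(T)$. Write $r_+=\max(r,0)$. Their problems $\mathcal P_1$ and $\mathcal P_2$, which are equivalent to $\mathcal P$, use
$$
\dot z=\dot y_+(1-v),\qquad z\ge y, \tag{1}
$$
the inequality being written as a mixed constraint in $\mathcal P_2$. Their problems $\mathcal P_3^\theta$ have no constraint and use
$$
\dot z=\dot y_+\big(1-v\,e^{-\theta(y-z)_+}\big). \tag{2}
$$
When the velocity sets are convex, the values of $\mathcal P_3^\theta$ converge from below to that of $\mathcal P$ as $\theta\to+\infty$ [8, Proposition 4.2].

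These results concern global solutions. Direct and shooting methods in general provide local ones at best, and the cost of a local solution need not be a lower bound. The classical regularizations, by $L_p$ norms or by the log-integral-exponential function [3, 9], are convex in $y$. They create no spurious local solution when the set of outputs is convex, but their accuracy depends on the width of the peak. We shall see that the accuracy of $\mathcal P_3^\theta$ depends only on its height. One may then hope that a better choice of the additional dynamics combines both advantages.

Our purpose is to show that no such choice exists among formulations without constraint that, like (2), are locally Lipschitz, read only the output and grow linearly with $\dot y$. Let $\gamma_{\rm loc}$ and $\gamma_{\rm glob}$ be the worst optimality gaps of local and global solutions, over convex problems whose outputs start from $0$, stay in $[0,1]$ and may be arbitrarily fast. We prove that
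$$
\gamma_{\rm loc}+\gamma_{\rm glob}\ge 1 ,
$$
whatever the number of additional states and controls. In particular $\gamma_{\rm loc}\ge1/2$, and the more reliable the global solutions are, the worse some local solutions must be.

It is well known that local minimizers of a convergent approximation may fail to approach local minimizers of the limit problem; this motivates the consistent approximations of Polak [10]. We know of no earlier study of the local solutions of (1) or (2), nor of a bound of the above kind for a whole class of formulations. Three of our ingredients have classical origins. The sensitivity to small fast oscillations of equations that are nonlinear in the derivative of their input is studied by Krasnosel'skii and Pokrovskii [5]. Piling up small increments is in the spirit of Kurzweil's work on smooth approximation in $C[0,1]$ [6]. The barrier of Section 4 is borrowed from funnel control [4].

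Section 2 defines the formulations and their gaps. Section 3 proves the lower bound. Section 4 shows that it is attained and that linear growth cannot be relaxed. Section 5 gives explicit problems with spurious local solutions, first for rate independent formulations and then for those of [8] on a storage model. Section 6 compares the formulations.

## 2 Problem and hypotheses

Fix $T>0$. Let $\mathcal Y$ be the space of Lipschitz functions $y:[0,T]\to\mathbb R$ with $y(0)=0$, let $\mathcal Y_1$ be the subset of those with values in $[0,1]$, and put
$$
M(y):=\max_{t\in[0,T]}y(t).
$$
We identify a problem with its set $K\subset\mathcal Y$ of admissible outputs. An output is *single-peaked* if it is first nondecreasing and then nonincreasing.

A *formulation* consists of additional dynamics in $\mathbb R^m$,
$$
\dot z=H(t,y,z,\dot y,v),\qquad z(0)\in Z_0,\quad v(t)\in V, \tag{3}
$$
and a terminal cost $\Phi$. It assigns to $y\in\mathcal Y$ the cost
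$$
J(y):=\inf_{z(0),\,v(\cdot)}\Phi(y(T),z(T)),
$$
where $v(\cdot)$ is measurable. Let $\Theta$ be a locally Lipschitz function on $[0,+\infty)$ with $\Theta(r)\ge1+r$. The formulation has *growth* $\Theta$ if it satisfies the following conditions.

**Assumption 1.**

i. The sets $V$ and $Z_0$ are nonempty and compact. The map $H(t,y,z,w,v)$ is continuous on $[0,T]\times\mathbb R\times\mathbb R^m\times\mathbb R\times V$, and locally Lipschitz in $(t,y,z,w)$ uniformly in $v$. The map $\Phi$ is locally Lipschitz on $\mathbb R\times\mathbb R^m$.

ii. For every $R$ there is $L$ such that, for all $(w,v)$, the map $(t,y,z)\mapsto H(t,y,z,w,v)$ is bounded by $L\Theta(|w|)$ and is $L\Theta(|w|)$-Lipschitz on $\{|y|\le R,\ \|z\|\le R\}$.

iii. For every $B$ there is $R$ such that, when $\int_0^T\Theta(|\dot y|)\,dt\le B$, all solutions of (3) exist on $[0,T]$ and satisfy $\|z\|\le R$.

We call a formulation *regular* if it has the linear growth $\Theta(r)=1+r$. In that case, condition iii follows from Gronwall's Lemma whenever $\|H\|\le C(1+|y|+\|z\|)(1+|w|)$. The formulations $\mathcal P_3^\theta$ are regular. So are the Mayer forms of $\int|y|^p\,dt$ for $p\ge1$ and of $\int e^{\theta y}\,dt$.

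A *global solution* on $K$ is a minimizer of $J$ on $K$. A *local solution* minimizes $J$ on a neighborhood of itself in $K$, for the uniform norm. The additional controls are thus always optimized globally. When the infimum defining $J$ is attained, a local solution gives a strong local minimizer of the extended Mayer problem. The *gap* of $y\in K$ is $M(y)-\inf_KM$.

Our lower bound needs only very simple problems. Let $\mathcal E$ be the set of $C^\infty$ functions in $\mathcal Y_1$ that vanish on $[0,T/2]$. For $y_0,y_1\in\mathcal E$, the *elementary problem* $[y_0,y_1]$ is the set of outputs
$$
y_s:=(1-s)y_0+sy_1,\qquad s\in[0,1].
$$
These are the outputs of the system
$$
\dot x=\beta(t)u,\qquad \dot y=\dot y_0(t)+x\,\big(\dot y_1(t)-\dot y_0(t)\big),\qquad x(0)=y(0)=0,\quad u\in[0,1],
$$
where $\beta\ge0$ is smooth, is supported in $[0,T/2]$ and has integral $1$. With time added as a state, this system satisfies Assumptions 1 and 2 of [8].

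Throughout, $\mathcal K$ is any class of nonempty convex subsets of $\mathcal Y_1$ that contains the elementary problems. It may consist of these problems only, or of all convex subsets. We define $\gamma_{\rm loc}$, respectively $\gamma_{\rm glob}$, as the supremum of the gaps of all local, respectively global, solutions on all $K\in\mathcal K$. One has
$$
0\le\gamma_{\rm glob}\le\gamma_{\rm loc}\le1 .
$$

**Lemma 2.1.** *Under Assumption 1, $J$ is Lipschitz on every bounded subset of a finite dimensional subspace of $\mathcal Y$.*

*Proof.* On such a set, $y$, $\dot y$ and $z$ are uniformly bounded. By Gronwall's Lemma, $\Phi(y(T),z(T))$ is Lipschitz in $y$ for the norm $\|\dot y\|_\infty$, with a constant independent of $z(0)$ and $v(\cdot)$. The infimum has the same property. ∎

We shall also use the comparison principle for scalar equations that are locally Lipschitz in the unknown: a subsolution stays below a supersolution with the same initial value (see [11]).

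## 3 Formulations with linear growth

The argument has two parts. A regular formulation hardly distinguishes one small spike from many much smaller oscillations with the same total rise. On the other hand, a formulation without bad local solutions must ignore such oscillations. It therefore ignores small spikes, and by piling them up we find a tall spike that it ignores as well.

**Lemma 3.1.** *For a regular formulation and $B>0$, there is a constant $C$ with the following property. Let $I=[t_1,t_2]\subset[0,T]$ be cut into finitely many intervals, and let $\sigma$ rearrange them by translations and be the identity outside $I$. If $y,\tilde y\in\mathcal Y$ satisfy $\int_0^T|\dot y|\,dt\le B$ and $\dot{\tilde y}=\dot y\circ\sigma$ a.e., then*
$$
|J(y)-J(\tilde y)|\le C\ell^2,\qquad \ell:=\int_I(1+|\dot y|)\,dt .
$$

*Proof.* The outputs coincide outside $I$. Fix $z(0)$ and $v(\cdot)$, and let $z$ and $\tilde z$ be the solutions of (3) for $(y,v)$ and $(\tilde y,v\circ\sigma)$. They coincide up to $t_1$. The functions $y,\tilde y,z,\tilde z$ are bounded by a number $R$ that depends only on $B$ and the formulation. Let $L$ be given by Assumption 1.ii. For $t\in I$ one has
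$$
|t-t_1|+|y(t)-y(t_1)|+\|z(t)-z(t_1)\|\le(1+L)\ell ,
$$
and therefore
$$
\Big\|z(t_2)-z(t_1)-\int_IH\big(t_1,y(t_1),z(t_1),\dot y(t),v(t)\big)\,dt\Big\|\le L(1+L)\ell^2 .
$$
The same estimate holds for $\tilde z$, with the same integral because $\sigma$ preserves the Lebesgue measure. After $t_2$, both $z$ and $\tilde z$ solve the same equation, so Gronwall's Lemma gives
$$
\|z(T)-\tilde z(T)\|\le2L(1+L)e^{L(T+B)}\ell^2 .
$$
The result follows since $\Phi$ is Lipschitz on bounded sets and $v\mapsto v\circ\sigma$ is a bijection of the set of controls. ∎

Note that $C$ does not depend on the number of pieces.

For $\gamma\ge0$, we say that $J$ is *$\gamma$-monotone* if, for every elementary problem $[y_0,y_1]$ and every $s\in[0,1)$,
$$
M(y_s)>M(y_0)+\gamma\quad\Longrightarrow\quad J(y_s)\le J(y_1). \tag{4}
$$

**Lemma 3.2.** *Under Assumption 1, $J$ is $\gamma_{\rm loc}$-monotone, and the conclusion of (4) is then a strict inequality.*

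*Proof.* Suppose that $M(y_s)>M(y_0)+\gamma_{\rm loc}$ and $J(y_1)\le J(y_s)$. The continuous function $r\mapsto J(y_r)$ then attains its minimum over $[s,1]$ at some $r>s$, and $y_r$ is a local solution on $[y_0,y_1]$. As $M$ is convex and $M(y_s)>M(y_0)$, one has $M(y_r)\ge M(y_s)$. The gap of $y_r$ thus exceeds $\gamma_{\rm loc}$, a contradiction. ∎

The next lemma controls the effect of a small perturbation, however fast it oscillates.

**Lemma 3.3.** *Assume that $J$ is $\gamma$-monotone. Let $\gamma<a<1$, $\rho:=(a-\gamma)/3$ and $\eta\in(0,\rho]$. If $y,\omega\in\mathcal E$ satisfy*
$$
a\le M(y)\le\frac1{1+\eta},\qquad \omega\le\frac{\rho\eta}2\,y,
$$
*then*
$$
J\big((1-\eta)y\big)\le J(y+\omega)\le J\big((1+\eta)y\big).
$$

*Proof.* For the first inequality, take
$$
s=1-\frac{\eta}{1-\rho},\qquad y_0=\rho y-\frac s{1-s}\,\omega,\qquad y_1=y+\omega .
$$
Then $y_s=(1-\eta)y$ and $s/(1-s)\le1/\eta$. For the second one, take
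$$
s=\frac1{1+\eta},\qquad y_0=\frac{1+\eta}{\eta}\,\omega,\qquad y_1=(1+\eta)y .
$$
Then $y_s=y+\omega$.

In both cases $s\in(0,1)$, $0\le y_0\le\rho y$ and $0\le y_1\le(1+\eta)y$, so that $y_0,y_1\in\mathcal E$. Moreover
$$
M(y_s)\ge a-\rho>\rho+\gamma\ge M(y_0)+\gamma ,
$$
and (4) applies. ∎

From now on, we fix a single-peaked function $q\in\mathcal E$ with $q(T)=0$ that equals $1$ on a closed interval $I_0$ of positive length.

**Lemma 3.4.** *Consider a regular formulation such that $J$ is $\gamma$-monotone. Let $\gamma<a<b$ and $h>0$ with $b+h<1$. For every $\varepsilon>0$ there is $\zeta\in\mathcal E$, supported in $I_0$, such that $M(\zeta)=h$ and*
$$
|J(rq+s\zeta)-J(rq)|\le\varepsilon,\qquad (r,s)\in[a,b]\times[0,1].
$$

*Proof.* Let $C$ be given by Lemma 3.1 for $B=4$. Fix an integer $n\ge1$, and put $\delta=h/n$ and $\rho=(a-\gamma)/3$. Starting from $\zeta_0=0$, we construct $\zeta_1,\dots,\zeta_n\in\mathcal E$ supported in $I_0$. Each $\zeta_k$ has total variation $2k\delta$ and attains its maximum $k\delta$ on an interval $I_k\subset I_0$ of positive length, and
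$$
|J(rq+s\zeta_{k+1})-J(rq+s\zeta_k)|\le(9C+1)\delta^2,\qquad (r,s)\in[a,b]\times[0,1]. \tag{5}
$$

Suppose that $\zeta_k$ is constructed, with $k<n$, and write $y=rq+s\zeta_k$. This function is constant and at least $a$ on $I_k$, and $M(y)\le b+h$. By Lemma 2.1 in the span of $q$ and $\zeta_k$, there is $\eta\in(0,\rho]$ such that $(1+\eta)(b+h)\le1$ and
$$
|J((1\pm\eta)y)-J(y)|\le\delta^2\quad\text{for all }(r,s)\in[a,b]\times[0,1]. \tag{6}
$$

Choose an integer $N$ with $\delta/N\le\rho\eta a/2$. Take an interval $I\subset I_k$ of positive length at most $\delta$, and cut it into $2N+1$ equal cells. On each cell, place a translate of the same smooth nonnegative function, with integral $\delta/N$ and compact support in the interior of the cell. Let $\dot\omega$ and $\dot{\tilde\omega}$ be the sums of these translates with the respective coefficients
$$
(1,-1,1,-1,\dots,1,-1,0)\qquad\text{and}\qquad(\underbrace{1,\dots,1}_{N},0,\underbrace{-1,\dots,-1}_{N}),
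$$
with $\omega(0)=\tilde\omega(0)=0$. Both functions belong to $\mathcal E$, are supported in $I$ and have total variation $2\delta$. One has $\omega\le\delta/N$, whereas $\tilde\omega$ attains its maximum $\delta$ on the middle cell. We take this cell as $I_{k+1}$ and put $\zeta_{k+1}=\zeta_k+\tilde\omega$.

Since $s\omega\le\rho\eta y/2$, Lemma 3.3 and (6) give
$$
|J(y+s\omega)-J(y)|\le\delta^2 .
$$
Since $y$ is constant on $I$, the derivatives of $y+s\omega$ and $y+s\tilde\omega$ differ by a permutation of the cells. These outputs have total variation at most $4$, and $\ell\le3\delta$. Lemma 3.1 gives
$$
|J(y+s\tilde\omega)-J(y+s\omega)|\le9C\delta^2 ,
$$
which proves (5).

Summing (5) over $k$, we get $|J(rq+s\zeta_n)-J(rq)|\le(9C+1)h^2/n$. It remains to take $n$ large and $\zeta=\zeta_n$. ∎

We can now prove our main result.

**Proposition 3.1.** *Every regular formulation satisfies*
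$$
\gamma_{\rm loc}+\gamma_{\rm glob}\ge1 .
$$
*In particular, $\gamma_{\rm loc}\ge1/2$.*

*Proof.* We may assume $\gamma_{\rm loc}<1$. Take $\gamma_{\rm loc}<a<b$, $h>0$ with $b+h<1$, and $\bar s\in(0,1)$. By Lemma 3.2 with $y_0=0$, the function $r\mapsto J(rq)$ is strictly increasing on $[a,b]$. With $r(s):=b-s(b-a)$, the number
$$
\varepsilon:=\tfrac13\big(J(r(\bar s)q)-J(aq)\big)
$$
is thus positive. Let $\zeta$ be given by Lemma 3.4 for this $\varepsilon$ and $\gamma=\gamma_{\rm loc}$.

Consider the elementary problem with $y_0=bq$ and $y_1=aq+\zeta$, so that $y_s=r(s)q+s\zeta$. For $s\le\bar s$ one has
$$
J(y_s)\ge J(r(\bar s)q)-\varepsilon=J(aq)+2\varepsilon>J(y_1).
$$
A global solution $y_s$ exists by Lemma 2.1, and it must have $s>\bar s$. Hence
$$
\gamma_{\rm glob}\ge M(y_s)-M(y_0)=r(s)+sh-b\ge\bar sh-(b-a).
$$
We conclude by letting $a$ and $b$ tend to $\gamma_{\rm loc}$, $h$ to $1-\gamma_{\rm loc}$ and $\bar s$ to $1$. ∎

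For accurate formulations, the bad local solutions are not merely points where $J$ is flat.

**Proposition 3.2.** *Consider a regular formulation such that $M-\varepsilon\le J\le M$ on $\mathcal Y_1$, and let $0\le\gamma<1-\varepsilon$. There is an elementary problem $[y_0,y_1]$ in which every continuous path that starts from $y_1$, and along which $J$ does not increase, visits only outputs with gap larger than $\gamma$.*

*Proof.* Choose $\gamma<a<b$ and $h>\varepsilon$ with $b+h<1$. Every $\zeta\in\mathcal E$ supported in $I_0$ with $M(\zeta)=h$ satisfies $J(aq+\zeta)-J(aq)\ge h-\varepsilon>0$. By Lemma 3.4, $J$ is not $\gamma$-monotone. So there are $y_0,y_1\in\mathcal E$ and $s$ with $M(y_s)>M(y_0)+\gamma$ and $J(y_s)>J(y_1)$. The path cannot reach $y_s$, and $M(y_r)\ge M(y_s)$ for $r\ge s$ by convexity. ∎

## 4 Optimality of the bound and formulations with superlinear growth

We first quantify the accuracy of $\mathcal P_3^\theta$. By comparison, the control $v=1$ is optimal in (2). The cost of an output is therefore $J_\theta(y)=z(T)$, where
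$$
\dot z=\dot y_+\,\chi(y-z),\qquad z(0)=0,\qquad \chi(r):=1-e^{-\theta r_+}. \tag{7}
$$
The function
$$
\varphi_\theta(r):=r-\frac{\log(1+\theta r)}\theta,\qquad r\ge0,
$$
is convex and satisfies $\varphi_\theta'(r)=\chi(r-\varphi_\theta(r))$, which is positive for $r>0$. We write $\hat y(t):=\max_{[0,t]}y$.

**Lemma 4.1.** *For $y\in\mathcal Y$, the solution of (7) satisfies $\varphi_\theta(\hat y)\le z\le\hat y$ on $[0,T]$. If $y$ is single-peaked, then $J_\theta(y)=\varphi_\theta(M(y))$.*

*Proof.* Where $z>\hat y$ one has $\dot z=0$, and $\hat y$ is nondecreasing. This gives $z\le\hat y$.

At almost every time, either $\hat y$ has zero derivative, or $\hat y=y$ and both have the same nonnegative derivative. Hence
$$
\frac d{dt}\varphi_\theta(\hat y)\le\dot y_+\,\chi\big(y-\varphi_\theta(\hat y)\big)\quad\text{a.e.},
$$
with equality when $y$ is single-peaked. The comparison principle gives the remaining claims. ∎

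In particular,
$$
M-\frac{\log(1+\theta)}\theta\le J_\theta\le M\quad\text{on }\mathcal Y_1. \tag{8}
$$
So $\mathcal P_3^\theta$ has $\gamma_{\rm glob}\le\log(1+\theta)/\theta$, and Proposition 3.2 applies to it. We use (8) to reach equality in Proposition 3.1.

**Proposition 4.1.** *For every $\gamma\in[1/2,1)$ there is a regular formulation, with two additional states and no additional control, such that $\gamma_{\rm loc}=\gamma$ and $\gamma_{\rm glob}=1-\gamma$.*

*Proof.* Put $\varepsilon=1-\gamma$ and choose $\theta$ with $\log(1+\theta)/\theta\le\varepsilon$. The cost
$$
J(y)=\min\big(J_\theta(y),\gamma-\varepsilon\big)+\int_0^T(y-\gamma)_+\,dt
$$
comes from a regular formulation whose states are the solution of (7) and the running integral. Let $y$ be a local solution on $K\in\mathcal K$.

Suppose first that $M(y)>\gamma$. By (8), the first term of $J$ is constant near $y$. So $y$ minimizes the convex second term locally, hence globally, on $K$. This minimum is positive, so every output in $K$ has a peak above $\gamma$. The gap of $y$ is then at most $1-\gamma\le\gamma$.

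Suppose now that $M(y)\le\gamma$. The gap of $y$ is at most $\gamma$. If moreover $y$ is a global solution, every $y'\in K$ with $M(y')\le M(y)$ satisfies
$$
M(y)-\varepsilon\le J(y)\le J(y')\le M(y'),
$$
and the gap is at most $\varepsilon$.

We have shown that $\gamma_{\rm loc}\le\gamma$ and $\gamma_{\rm glob}\le1-\gamma$. Both are equalities by Proposition 3.1. ∎

**Remark 4.1.** For $\gamma=1/2$, this cost reduces to $\int_0^T(y-1/2)_+\,dt$. No regular formulation has a smaller $\gamma_{\rm loc}$ than this comparison with a single threshold.

We now show that linear growth is the exact limit of validity of Proposition 3.1.

**Proposition 4.2.** *Assume that $\Theta(r)/r\to+\infty$ as $r\to+\infty$, and let $\varepsilon>0$. There is a formulation with growth $\Theta$, two additional states, a fixed initial condition, a linear terminal cost and no additional control, such that $J$ is convex and $M-\varepsilon\le J\le M$ on $\mathcal Y$. In particular, $\gamma_{\rm loc}=\gamma_{\rm glob}\le\varepsilon$.*

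*Proof.* Let $\psi:(-\infty,\varepsilon)\to[0,+\infty)$ be convex, vanish on $(-\infty,0]$ and tend to $+\infty$ at $\varepsilon$. For $y\in\mathcal Y$, consider
$$
\dot z=\psi(y-z),\qquad z(0)=0,\qquad J(y):=z(T). \tag{9}
$$
The difference $d=y-z$ satisfies $\dot d=\dot y-\psi(d)$. It cannot cross the level at which $\psi$ equals $\|\dot y\|_\infty+1$. So $z$ exists on $[0,T]$ and $z>y-\varepsilon$. As $z$ is nondecreasing, $J\ge M-\varepsilon$. As in Lemma 4.1, $z\le\hat y$, and thus $J\le M$.

Let $z_0,z_1$ be the solutions of (9) for $y_0,y_1\in\mathcal Y$. By convexity of $\psi$, the function $(1-s)z_0+sz_1$ is a supersolution of (9) for $(1-s)y_0+sy_1$. Hence $J$ is convex.

It remains to choose $\psi$ so that (9) can be put in the form required by Assumption 1. The function
$$
\Lambda(r):=\inf\{\Theta(w)/w\ ;\ w\ge r,\ w>0\},\qquad r\ge0,
$$
is continuous, nondecreasing, at least $1$, and tends to $+\infty$. Put $r_j=\varepsilon(1-2^{-j})$ and
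$$
\psi(r)=\sum_{j\ge0}c_j(r-r_j)_+ ,
$$
where $c_j>0$ is so large that $\Lambda(c_j(r_{j+1}-r_j))\ge2^j$. This function has the required properties, and the integral of $\Lambda\circ\psi$ over each interval $[r_{j+1},r_{j+2}]$ is at least $\varepsilon/4$. Therefore
$$
G(d):=\int_0^d\Lambda(\psi(r))\,dr
$$
is an increasing $C^1$ bijection from $(-\infty,\varepsilon)$ onto $\mathbb R$, with a $1$-Lipschitz inverse.

Along (9) one has
$$
\frac{d}{dt}G(y-z)=\Lambda(\psi(d))\,\big(\dot y-\psi(d)\big)\le\Theta(|\dot y|).
$$
Indeed, the middle term is nonpositive when $\dot y\le\psi(d)$, and otherwise $\Lambda(\psi(d))\le\Theta(\dot y)/\dot y$. So $y-z\le G^{-1}(k)$, where $k(t)=\int_0^t\Theta(|\dot y|)$. The pair $(z,k)$ is thus the unique solution of
$$
\dot z=\psi\big(\min(y-z,\,G^{-1}(k))\big),\qquad \dot k=\Theta(|\dot y|),\qquad z(0)=k(0)=0 .
$$
This system is locally Lipschitz on the whole space and satisfies conditions i and ii of Assumption 1. Condition iii holds because $0\le z\le M(y)\le k(T)$. ∎

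For $\Theta(r)=(1+r)^2$, one can simply take $\psi(r)=r_+/(\varepsilon-r)$, since then $\Lambda(r)\ge r$ and $\int_0^\varepsilon\psi=+\infty$.

**Remark 4.2.** With $\psi(r)=\theta r_+$ defined on $\mathbb R$, equation (9) is a regular formulation. The same arguments show that $J$ is convex and that $M-S/\theta\le J\le M$ for outputs with $\dot y\le S$. Proposition 3.1 therefore needs a class of problems with no common bound on the speed.

## 5 Illustrations

The problems built in Section 3 depend on the formulation. We now give fixed problems on which increasing the parameter of the approximation does not remove the spurious solutions.

### 5.1 Rate independent formulations

A formulation is *rate independent* if $J(y\circ\lambda)=J(y)$ for every $y\in\mathcal Y$ and every nondecreasing Lipschitz map $\lambda$ from $[0,T]$ onto itself. This holds for $\mathcal P_3^\theta$, because $z\circ\lambda$ solves (7) for the output $y\circ\lambda$.

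For $n\ge2$, let $\omega_n\in\mathcal E$ be a sum of $2n$ single-peaked functions of height $1/n$, with disjoint supports in $I_0$. For $a\in(0,1]$, consider the elementary problem $K_{n,a}=[aq,a\omega_n]$. Its outputs satisfy
$$
M(y_s)=a\Big(1-s+\frac sn\Big).
$$
So $aq$ is the worst output, and its peak is $n$ times the optimal value.

**Proposition 5.1.** *Consider a regular rate independent formulation. Put $\varphi(a)=J(aq)$, and let $A$ be the set of $a\in(0,1]$ at which $\varphi'(a)$ exists and is positive.*

1. *For every $a\in A$ and $n\ge2$, the worst output $aq$ is a strict local solution on $K_{n,a}$.*
2. *The set $A$ has positive measure in every interval $[a_1,a_2]\subset[0,1]$ of length larger than $\gamma_{\rm glob}$.*
3. *For $\mathcal P_3^\theta$ one has $A=(0,1]$ and $\gamma_{\rm loc}=1$, for every $\theta>0$.*

*Proof.* A nonzero single-peaked output $y$ with $y(T)=0$ is a time change of the symmetric tent function of height $M(y)$. The same is true of $M(y)q$. Hence $J(y)=\varphi(M(y))$ for such outputs.

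Take $y_s\in K_{n,a}$ with $s>0$ small. By a piecewise affine time change, which leaves $J$ unchanged, we compress $I_0$ to an interval $I$ of length $s$. The output equals $a(1-s)$ at both ends of $I$. On $I$ it has finitely many monotone pieces, with total rise $2as$. Putting the rising pieces first gives a single-peaked output of height $a(1+s)$. Lemma 3.1, with $B=4$ and $\ell\le5s$, yields
$$
\big|J(y_s)-\varphi(a(1+s))\big|\le25\,Cs^2 .
$$
For $a\in A$ we get $J(y_s)=J(y_0)+a\varphi'(a)s+o(s)$, which proves the first claim.

By Lemma 2.1, $\varphi$ is Lipschitz on $[0,1]$. If $A\cap[a_1,a_2]$ has measure zero, $\varphi$ is nonincreasing on this interval. Then $a_2q$ is a global solution on $[a_1q,a_2q]$, so $a_2-a_1\le\gamma_{\rm glob}$.

For $\mathcal P_3^\theta$, Lemma 4.1 gives $\varphi=\varphi_\theta$, whence $A=(0,1]$. The gap of $q$ in $K_{n,1}$ is $1-1/n$, and $n$ is arbitrary. ∎

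### 5.2 Application to a storage model

In the previous example, the plateau of the output is built into the data. Plateaus also arise from the optimization itself, as in the SIR model under a budget constraint [7]. We show that they can produce spurious solutions that survive perturbations of the price and the budget.

Let $y$ be the level of a tank, measured from its initial level. The tank has a constant inflow and is emptied by a pump at a time dependent price $c$, under a budget $Q$:
$$
\dot y=1-u,\qquad y(0)=0,\qquad u\in[0,2],\qquad\int_0^Tc(t)u(t)\,dt\le Q. \tag{10}
$$
Minimizing the peak of $y$ is a convex problem. As in [8, Section 5.2], the budget constraint is kept in each formulation.

**Assumption 2.** The function $c$ is positive and $C^1$, and there are $0<\tau<t_1<T$ such that

i. $Q=\int_\tau^Tc\,dt$;

ii. $\dot c<0$ on $[0,t_1]$, and $c<c(\tau)$ on $[t_1,T]$;

iii. $\dot c>0$ at some point of $(t_1,T)$.

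Since $\tau$ depends continuously on $(c,Q)$, these conditions define an open subset of $C^1([0,T])\times\mathbb R$. Let $\bar u$ equal $0$ before $\tau$ and $1$ afterwards. It exhausts the budget, and its output is $\bar y(t)=\min(t,\tau)$.

**Proposition 5.2.** *Under Assumption 2, the following properties hold for (10).*

1. *The control $\bar u$ is not a local minimizer of $\mathcal P$, even for the $L_\infty$ norm on controls.*
2. *For every $\theta>0$, the output $\bar y$ is a strict local solution of $\mathcal P_3^\theta$, with cost $\varphi_\theta(\tau)$.*
3. *The pair $(\bar u,0)$ is a local minimizer of $\mathcal P_1$ and $\mathcal P_2$ for the $L_\infty$ norm on controls, with cost $\tau$.*

*Proof.* Rescale $c$ and $Q$ so that $c(\tau)=1$. For an output $y=\bar y+\xi$ one has $\dot\xi=\bar u-u$, and the budget constraint reads
$$
\int_0^Tc\,\dot\xi\,dt\ge0. \tag{11}
$$

Let $\omega\ge0$ be smooth, nonzero and compactly supported in an open subinterval of $(t_1,T)$ on which $\dot c>0$. Put $\alpha=\int_0^T\dot c\,\omega\,dt\,/\int_0^\tau c\,dt>0$. The variation $\xi=-\varepsilon(\omega+\alpha\bar y)$ satisfies (11) with equality. For small $\varepsilon>0$, its control takes values in $[0,2]$ and is within $O(\varepsilon)$ of $\bar u$. Its peak is $(1-\varepsilon\alpha)\tau<\tau$, which proves the first claim.

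Now fix $\kappa$ with $\max_{[t_1,T]}c<\kappa<1$. We show that every admissible output $y\ne\bar y$ satisfies
$$
\hat y(t_1)+\kappa\int_{t_1}^T\dot y_+\,dt>\tau. \tag{12}
$$
Let $\mu=\max_{[\tau,t_1]}\xi$, so that $\mu\le\hat y(t_1)-\tau$. On $[0,\tau)$ one has $\dot\xi\le0$ and $c>1$. On $[\tau,t_1]$ one has $\dot c<0$, and on $[t_1,T]$ one has $\dot\xi=\dot y$. Therefore
$$
\begin{aligned}
\int_0^\tau c\,\dot\xi\,dt&\le\xi(\tau),\\
\int_\tau^{t_1}c\,\dot\xi\,dt&=c(t_1)\xi(t_1)-\xi(\tau)-\int_\tau^{t_1}\dot c\,\xi\,dt\le\mu-\xi(\tau),\\
\int_{t_1}^Tc\,\dot\xi\,dt&\le\kappa\int_{t_1}^T\dot y_+\,dt .
\end{aligned}
$$
Each inequality is strict unless $\xi$ is constant on the corresponding interval. As $\xi(0)=0$ and $\xi\ne0$, at least one is strict. Adding them and using (11) gives (12).

By Lemma 4.1, $J_\theta(\bar y)=\varphi_\theta(\tau)$. Since $\chi(\tau-\varphi_\theta(\tau))=\varphi_\theta'(\tau)>0$, there is $\rho>0$ such that
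$$
\chi\big(\tau-\rho-\varphi_\theta(\tau)\big)\ge\kappa\,\varphi_\theta'(\tau).
$$
Suppose that an admissible $y\ne\bar y$ satisfies $\|y-\bar y\|_\infty\le\rho$ and $J_\theta(y)\le\varphi_\theta(\tau)$. The solution $z$ of (7) is nondecreasing, so $y-z\ge\tau-\rho-\varphi_\theta(\tau)$ on $[t_1,T]$. Lemma 4.1, the convexity of $\varphi_\theta$ and (12) then give
$$
\begin{aligned}
z(T)&\ge\varphi_\theta(\hat y(t_1))+\kappa\,\varphi_\theta'(\tau)\int_{t_1}^T\dot y_+\,dt\\
&\ge\varphi_\theta(\tau)+\varphi_\theta'(\tau)\Big(\hat y(t_1)-\tau+\kappa\int_{t_1}^T\dot y_+\,dt\Big)>\varphi_\theta(\tau).
\end{aligned}
$$
This contradiction proves the second claim.

Problems $\mathcal P_1$ and $\mathcal P_2$ have the same admissible pairs $(u,v)$, namely those that satisfy (1) and (10); see the proof of [8, Proposition 3.3]. The pair $(\bar u,0)$ is admissible, with $z=\bar y$. For any admissible pair, $z$ is nondecreasing and above $y$, so $z(t_1)\ge\hat y(t_1)$. If $v\le1-\kappa$ a.e., then $z(T)$ is at least the left member of (12), hence at least $\tau$. ∎

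As an example, take
$$
c(t)=2+\cos t+2e^{-t},\qquad T=\frac{9\pi}2,\qquad Q=\int_1^Tc\,dt .
$$
Assumption 2 holds with $\tau=1$ and $t_1=\pi$. Indeed, $\dot c=-\sin t-2e^{-t}$ is negative on $[0,\pi]$ and positive at $3\pi/2$, while $c(1)>3.2$ and $c<3.1$ on $[\pi,T]$.

Consider the control equal to $1$ on $[0,\pi/2]$ and to $1-\cos t$ afterwards. Its output is first $0$ and then $\sin t-1\le0$. It spends
$$
Q+\int_0^1c\,dt-\int_{\pi/2}^Tc\cos t\,dt\le Q+5-(2\pi-1)<Q .
$$
The optimal value of $\mathcal P$ is therefore $0$. Yet the local solutions of Proposition 5.2, if mistaken for global ones, would place this value in the interval
$$
\Big[\,1-\frac{\log(1+\theta)}\theta,\ 1\,\Big],
$$
which shrinks to $\{1\}$ as $\theta\to+\infty$.

## 6 Discussion and conclusions

We have determined the exact trade-off between the worst gaps of local and global solutions for regular formulations. The scheme $\mathcal P_3^\theta$ approaches one end of it. Its global solutions are accurate whatever the speed of the dynamics, and no regular modification can keep this property while making the local solutions reliable. Table 1 gathers the results.

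| Formulation | Growth in $\dot y$ | $\gamma_{\rm glob}$ | $\gamma_{\rm loc}$ |
|---|---|---|---|
| Regular with convex $J$, such as $L_p$ | linear | $\ge1/2$ | $=\gamma_{\rm glob}$ |
| $\mathcal P_3^\theta$ | linear | $\le\log(1+\theta)/\theta$ | $1$ |
| Proposition 4.1, $1/2\le\gamma<1$ | linear | $1-\gamma$ | $\gamma$ |
| Proposition 4.2 | any superlinear growth | $\le\varepsilon$ | $\le\varepsilon$ |

*Table 1: Worst gaps over convex problems with outputs in $\mathcal Y_1$.*

None of this contradicts the propositions of [8], which are about global solutions. The value computed there for the SIR model also agrees with the explicit solution in [7]. But the storage model shows that close agreement between local solutions of $\mathcal P_1$ and $\mathcal P_3^\theta$ does not certify optimality. It also shows that a non-optimal trajectory of a convex problem can satisfy, for all $\theta$, every necessary condition for local optimality in $\mathcal P_3^\theta$.

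Three approaches give reliable local solutions on convex problems. One can keep the constraint $y\le z$ with a constant free level $z$, as in problem $\mathcal P_0$ of [8]. One can use a known bound on the speed, as in Remark 4.2. Or one can use the barrier (9).

Our lower bound does not cover formulations that read the state $x$ or the control $u$. We have also not estimated how fast the outputs must be before the trade-off appears for a given formulation.

## References

[1] E. N. Barron, *The Pontryagin maximum principle for minimax problems of optimal control*, Nonlinear Anal. 15, 1155–1165, 1990.

[2] E. N. Barron and H. Ishii, *The Bellman equation for minimizing the maximum cost*, Nonlinear Anal. 13, 1067–1090, 1989.

[3] T. Geiger, D. Wachsmuth and G. Wachsmuth, *Optimal control of ODEs with state suprema*, arXiv:1810.11402.

[4] A. Ilchmann, E. P. Ryan and C. J. Sangwin, *Tracking with prescribed transient behaviour*, ESAIM Control Optim. Calc. Var. 7, 471–493, 2002.

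[5] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*, Springer, 1989.

[6] J. Kurzweil, *On approximation in real Banach spaces*, Studia Math. 14, 214–231, 1954.

[7] E. Molina and A. Rapaport, *An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint*, arXiv:2203.05800.

[8] E. Molina, A. Rapaport and H. Ramírez, *Equivalent formulations of optimal control problems with maximum cost and applications*, J. Optim. Theory Appl. 195, 953–975, 2022. Statements are numbered as in arXiv:2202.12545.

[9] E. M. Palmer and A. V. Rao, *Method for constrained computational guidance and control with application to hypersonic entry*, arXiv:2609.10813.

[10] E. Polak, *On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems*, Math. Programming 62, 385–414, 1993.

[11] W. Walter, *Ordinary Differential Equations*, Springer, 1998.
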